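\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{xcolor}
\usepackage[framemethod=TikZ]{mdframed}
\usepackage[colorlinks,linkcolor=teal,citecolor=teal]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\mdfdefinestyle{myframe}{linewidth=1.5pt,roundcorner=5pt,backgroundcolor=gray!10}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Oracle Complexity of Monotone Variational Inequalities\\ over Large and Unbounded Sets}
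\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained gradient method (CGM) was recently shown to converge for bounded monotone operators over unbounded feasible sets, but only in terms of the Minty gap restricted to a ball. We determine the cost of making this gap at most $\epsilon$ over a ball of radius $R$ when a solution lies within distance $D\le R$ of the starting point. Let the operator have a modulus of continuity $\omega$, with $\omega(d)$ nondecreasing and $\omega(d)/d$ nonincreasing. In every dimension $n\ge4$ and for $\epsilon\le D\omega(R)/100$, the number of operator evaluations that deterministic methods need is, up to absolute constants, $n\log(1+D^2/(nr^2))$, where $r\omega(r)=\epsilon D/R$. For the class of bounded operators, this number is independent of $D$ and is not reduced by randomization. In this range of accuracies a good starting point is therefore of no help, in contrast to convex minimization, and no finite number of evaluations suffices when $R=\infty$. We also show that every method, even a randomized one, reduces the unrestricted gap arbitrarily slowly on some solvable convex--concave saddle point problem in $\R^3$ with bounded gradient.
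\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 65K15, 68Q25, 90C33, 90C47, 90C60

\section{Introduction}\label{sec:intro}

Let $F:\R^n\to\R^n$ be continuous and monotone, and let $\cC\subseteq\R^n$ be closed and convex. The variational inequality (VI) problem is to find $x^*\in\cC$ with
\begin{equation}\label{eq:vi}
\ip{F(x^*)}{x^*-x}\le0,\quad\forall x\in\cC.
\end{equation}
A candidate $z$ is usually judged by its Minty gap, or by the restricted version of this gap \cite{N07}:
\begin{equation}\label{eq:gap}
\cG(z):=\sup_{x\in\cC}\ip{F(x)}{z-x},\qquad
\cG_R(z):=\sup_{x\in\cC,\ \|x\|\le R}\ip{F(x)}{z-x}.
\end{equation}
We take the origin as the starting point and write $D$ for an upper bound on the norm of some solution.

When $\cC=\{x\mid g_i(x)\le0\text{ for all }i\}$, the constrained gradient method (CGM) of \cite{MJ22} avoids projections onto $\cC$. It moves in the direction closest to $-F(x^t)$ among those allowed by linearizations of the currently violated constraints. Zhang, He and Muehlebach analyzed it for VIs over bounded sets.

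\medskip
\begin{mdframed}[style=myframe]
\textbf{Results adapted from \cite[Thm.~1]{ZHM25}.} Suppose that $\|F\|\le L_F$ on $\R^n$, that each $g_i$ is convex and Lipschitz with a Lipschitz gradient, and that $\cC$ lies in the ball of radius $R$. From a feasible start, the average $\bar x^T$ of $T$ iterates of CGM has constraint violation $\cO(1/\sqrt T)$ and satisfies $\cG(\bar x^T)=\cO(L_FR/\sqrt T)$.
\end{mdframed}
\medskip

\noindent Zhou, Chen, Ma and Yang then removed the boundedness of $\cC$ by means of an auxiliary ball that grows with the horizon.

\medskip
\begin{mdframed}[style=myframe]
\textbf{Results adapted from \cite[Thms.~5.1 and 5.2]{ZCMY25}.} Keep the above assumptions on $F$ and the $g_i$, and let $\cC$ be nonempty but possibly unbounded. Let $D_T=D_0+\log(T+1)$ with $D_0\ge\max\{1,\dist(0,\cC)\}$. The output $\bar x^T$ of CGM with an auxiliary ball of radius $D_T$ has the following properties.
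\begin{enumerate}
\item[(a)] Its constraint violation is $\widetilde{\cO}(1/\sqrt T)$, and $\cG_{D_T}(\bar x^T)=\cO(L_FD_T^{3/2}/\sqrt T)$.
\item[(b)] If the solution set is nonempty and bounded, then $\{\bar x^T\}$ is bounded and approaches that set.
\end{enumerate}
\end{mdframed}
\medskip

\noindent The first result pays for the size of $\cC$. The second controls only the restricted gap, although approximate solutions are defined through $\cG$ in both papers. It is not obvious that either concession is needed. Since $F$ is bounded, $\cG$ is finite on unbounded sets, and the starting point already satisfies $\cG(0)\le L_FD$. Moreover, if $F=\nabla f$, then $\cG(z)\le f(z)-f(x^*)$, and the projected subgradient method makes this $\cO(L_FD/\sqrt T)$ however large $\cC$ is. For the same reason, lower bounds for convex minimization cannot explain the factor $R$. Liu and Orabona \cite{LO22} drew attention to this discrepancy for saddle point problems, and obtained asymptotic rates that depend on the initialization under strict convexity and concavity.

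\paragraph{Motivation and contributions.}
We ask how many evaluations of $F$ any method needs to make the gap small, and how this number depends on $D$ and $R$. We consider operators with $\|F(x)-F(y)\|\le\omega(\|x-y\|)$, where $\omega$ is positive and nondecreasing and $\omega(d)/d$ is nonincreasing. Given $\epsilon>0$ and $0<D\le R<\infty$, define $r$ and $K$ by
\begin{equation}\label{eq:K}
r\,\omega(r)=\frac{\epsilon D}{R},\qquad K:=\frac{D^2}{r^2}.
\end{equation}
Table~\ref{tab:K} lists $K$ for the usual classes. Our results are as follows.
\begin{itemize}
\item[(i)] For all $n\ge4$ and $\epsilon\le D\omega(R)/100$, deterministic methods need
\[
\Theta\big(n\log(1+K/n)\big)
\]
evaluations of $F$ to guarantee $\cG_R(z)\le\epsilon$ (Theorems~\ref{thm:upper} and~\ref{thm:main}). The constants are absolute. Only evaluations of $F$ are counted, and the set $\cC$ is known to the method.

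\item[(ii)] For bounded operators, the same formula holds for randomized methods, and $K$ does not involve $D$. Thus the accuracy $L_FD$ is free, while the accuracy $L_FD/100$ costs as much as if the solution could be anywhere in the ball of radius $R$. In particular, the factor $R$ in \cite{ZHM25} is needed at these accuracies, however close the solution is.

\item[(iii)] On unbounded sets the restricted gap in \cite{ZCMY25} cannot be replaced by $\cG$. No number of evaluations guarantees $\cG(z)\le L_FD/100$ in $\R^4$ (Theorem~\ref{thm:uniform}). Even if constants may depend on the instance, no rate can be guaranteed for saddle point problems in $\R^3$ with bounded gradient (Theorem~\ref{thm:slow}). When the solution set is bounded, CGM does eventually attain the rate $\widetilde{\cO}(1/\sqrt T)$ for $\cG$ (Theorem~\ref{thm:bounded}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
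\begin{tabular}{lll}
\hline
Monotone operators & $\omega(d)$ & $K$\\ \hline
bounded & $L_F$ & $(L_FR/\epsilon)^2$\\
Lipschitz & $\ell_Fd$ & $\ell_FDR/\epsilon$\\
bounded and Lipschitz & $\min\{L_F,\ell_Fd\}$ & $\min\{(L_FR/\epsilon)^2,\ \ell_FDR/\epsilon\}$\\
H\"older, $0<\theta<1$ & $Hd^{\theta}$ & $(HD^{\theta}R/\epsilon)^{2/(1+\theta)}$\\
relaxed Lipschitz \cite{ZCMY25} & $(\ell_F^2d^2+B)^{1/2}$ & $\Theta(\ell_FDR/\epsilon+BR^2/\epsilon^2)$\\ \hline
\end{tabular}
\caption{The quantity $K$. An operator with $\|F\|\le L_F$ has modulus $2L_F$. Our hard operators with modulus $L_F$ have a zero, so they satisfy $\|F\|\le L_F$. The first row therefore describes the class used in \cite{ZHM25,ZCMY25}, up to a factor $4$ in $K$.}
\label{tab:K}
\end{table}

In high dimension, the Lipschitz row and the case $D=R$ of the bounded row are classical. To our knowledge, the lower bounds for bounded operators with $D\ll R$, the formula for all moduli and dimensions, and the results in (iii) are new. Appendix~\ref{app:related} gives the comparison in detail.

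\paragraph{Organization.}
Section~\ref{sec:pre} fixes the oracle model and collects three lemmas. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:unbounded} treats the unrestricted gap, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\cB(0,R)$ for the closed ball of radius $R$, and $\Proj_{\cC}$ for the projection onto $\cC$. Also $[m]=\{1,\dots,m\}$ and $[t]_+=\max\{t,0\}$. The solution set of \eqref{eq:vi} is $\mathcal X^*$. By Minty's lemma \cite{M62}, a point $z\in\cC$ lies in $\mathcal X^*$ if and only if $\cG(z)\le0$.

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(d)/d$ is nonincreasing. It need not tend to zero at the origin. Every modulus satisfies
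\begin{equation}\label{eq:mod}
\omega(d')\min\{1,d/d'\}\le\omega(d)\le\omega(d')\max\{1,d/d'\},\quad\forall d,d'>0.
\end{equation}
Hence $\omega$ is continuous, and \eqref{eq:K} determines $r$ uniquely.

\begin{assumption}\label{ass:main}
(i) The set $\cC$ is closed and convex. (ii) The operator $F:\R^n\to\R^n$ is continuous and monotone, and $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x\ne y$, where $\omega$ is a modulus. (iii) Problem \eqref{eq:vi} has a solution $x^*$ with $\|x^*\|\le D$.
\end{assumption}

\paragraph{Complexity measures.}
A method knows $n$, $\omega$, $D$, $R$, $\epsilon$ and $\cC$. It evaluates $F$ at points of its choice, each depending on the previous answers, and then outputs a point $z$. The queries may lie anywhere in $\R^n$, and all other computation is free. A randomized method may also depend measurably on a random seed.

\begin{definition}[Oracle complexity]
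Let $\cN$ be the least $T\ge1$ such that some deterministic method with $T$ queries outputs $z\in\cC$ with $\cG_R(z)\le\epsilon$ on every instance satisfying Assumption~\ref{ass:main}. Define $\cN^{\rm rand}$ in the same way for randomized methods that succeed with probability at least $2/3$ on every instance.
\end{definition}

If $\cC\subseteq\cB(0,R)$, then $\cG_R=\cG$, so this definition includes the usual problem on a bounded set.

\paragraph{Useful lemmas.}
The first lemma records two known inequalities.

\begin{lemma}\label{lem:known}
(i) \cite{LV07} For a probability measure on $\R^n$ with a log-concave density, every closed halfspace containing the centroid has measure at least $1/e$.

(ii) \cite{S67} For a centered Gaussian vector $(Z_1,\dots,Z_N)$ and any $c>0$, we have $\mathbb P(\max_t|Z_t|\le c)\ge\prod_t\mathbb P(|Z_t|\le c)$.
\end{lemma}

The second lemma lets us handle all moduli at once. It gives a Lipschitz monotone substitute for the subgradient of $\max_kv_k$ that ignores every entry after the first maximal one. For $v\in\R^M$, put $\bar v_k:=\max_{i\le k}v_i$ and
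\begin{equation}\label{eq:p}
P_0(v):=0,\qquad P_k(v):=[1-(\bar v_M-\bar v_k)]_+,\qquad p_k(v):=P_k(v)-P_{k-1}(v),\quad k\in[M].
\end{equation}

\begin{lemma}[Ordered Soft Maximum]\label{lem:soft}
The vector $p(v)$ is a probability vector, and the following hold.
\begin{enumerate}
\item[(i)] If $p_k(v)>0$, then $v_k>\bar v_M-1$.
\item[(ii)] If $\bar v_k=\bar v_M$, then $p(v)=(p(v_1,\dots,v_k),0,\dots,0)$.
\item[(iii)] $\ip{p(v)-p(v')}{v-v'}\ge\frac12\|p(v)-p(v')\|^2$ for all $v,v'$. In particular, $p$ is monotone and $2$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $P_k$ are nondecreasing and $P_M=1$, so $p(v)$ is a probability vector. If $\bar v_k=\bar v_M$, then $P_i=1$ for $i\ge k$, which gives (ii). For every $k$,
\begin{equation}\label{eq:comp}
v_k\le\bar v_k\le\bar v_M-1+P_k.
\end{equation}
Suppose $p_k>0$. Then $P_k>0$, so the second inequality is an equality. Also $k=1$ or $\bar v_k>\bar v_{k-1}$, so the first is an equality too. This proves (i).

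Write $p,P$ and $p',P'$ for the vectors associated with $v$ and $v'$. Since \eqref{eq:comp} is tight on the support of $p$, and both $p$ and $p'$ sum to one, we have $\ip{p-p'}{v}\ge\ip{p-p'}{P}$. Symmetrically, $\ip{p'-p}{v'}\ge\ip{p'-p}{P'}$. Adding these and setting $\Delta=p-p'$ gives
\[
\ip{p-p'}{v-v'}\ge\sum_k\Delta_k\sum_{i\le k}\Delta_i=\frac12\|\Delta\|^2+\frac12\Big(\sum_k\Delta_k\Big)^2=\frac12\|\Delta\|^2.\qedhere
\]
\end{proof}

The third lemma extends a planar rotation to a bounded monotone operator. Let $\varphi$ be the odd function with $\varphi'(t)=\min\{1,[2-|t|]_+\}$. Let $U$ be the convex $C^1$ function with $U(0)=0$ and $U'(t)=\frac32\operatorname{sign}(t)(1-\varphi'(t))$. Then $\varphi(t)=t$ and $U(t)=0$ on $[-1,1]$. Moreover $|\varphi|\le\frac32$, $|U'|\le\frac32$, and $U''=\frac32|\varphi''|$ almost everywhere.

\begin{lemma}[Bounded Rotation]\label{lem:rot}
The operator
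\[
S(a,b):=\big(\varphi'(a)\varphi(b)+U'(a),\ -\varphi(a)\varphi'(b)+U'(b)\big)
\]
is monotone, equals $(b,-a)$ on $[-1,1]^2$, and satisfies $\|S(x)-S(x')\|\le\min\{9,4\|x-x'\|\}$.
\end{lemma}
\begin{proof}
Both components are Lipschitz and bounded by $3$, and $6\sqrt2<9$. Almost everywhere, the Jacobian is the sum of a diagonal matrix with entries in $[0,3]$ and a skew-symmetric matrix of norm at most one.
\end{proof}

\section{Upper Bound for Monotone VIs}\label{sec:upper}

In this section $n\ge1$, $0<D\le R<\infty$ and $\epsilon>0$ are arbitrary, and $r$ and $K$ are given by \eqref{eq:K}. Algorithm~\ref{alg:cut} searches at the scale $D$ and then combines its points into a certificate for the ball of radius $R$.

\begin{algorithm}[ht]
\caption{Gaussian Cutting-Plane Method for Monotone VI}\label{alg:cut}
\begin{algorithmic}[1]
\State Set $\Lambda=\omega(r)/r$, $N=\lceil5n\log(1+256K/n)\rceil$ and $Q_1=\R^n$.
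\State Let $\pi$ be the centered Gaussian measure with covariance $s^2I_n$, where $s^2=r^2/64+4D^2/n$.
\For{$t=1,\dots,N$}
\State Let $x^t$ be the centroid of $\pi$ conditioned on $Q_t$.
\State Compute $y^t=\Proj_{\cC}\big(x^t-F(x^t)/(2\Lambda)\big)$ and $v^t=2\Lambda(x^t-y^t)+F(y^t)-F(x^t)$.
\State Set $Q_{t+1}=\{x\in Q_t\mid\ip{v^t}{x-x^t}\le0\}$.
\EndFor
\State Output $z=\sum_t\lambda_ty^t$, where the probability vector $\lambda$ minimizes
\[
E(\lambda):=\max_{x\in\cC\cap\cB(0,R)}\ \sum\nolimits_t\lambda_t\ip{F(y^t)}{y^t-x}.
\]
\end{algorithmic}
\end{algorithm}

\begin{remark}
By Lemma~\ref{lem:known}(i), each $Q_t$ has positive measure, so the algorithm is well defined. It uses exact projections and centroids, and is meant to economize only on evaluations of $F$. The direction $v^t$ comes from the projection-type methods of \cite{ST96}, and the last step is an accuracy certificate in the sense of \cite{NOR10}.
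\end{remark}

\begin{lemma}[Depth of the Cuts]\label{lem:depth}
Under Assumption~\ref{ass:main}, let $\hat x\in\cC$ satisfy $\ip{F(y^t)}{y^t-\hat x}\ge\epsilon D/R$. Then
\begin{equation}\label{eq:deep}
v^t\ne0\quad\text{and}\quad\ip{v^t}{x^t-\hat x}\ge\frac r4\|v^t\|.
\end{equation}
\end{lemma}
\begin{proof}
Put $d=\|x^t-y^t\|$ and $\bar d=\max\{d,r\}$. By \eqref{eq:mod}, $\|F(y^t)-F(x^t)\|\le\Lambda\bar d$, so $\|v^t\|\le3\Lambda\bar d$. The optimality condition of the projection reads $\ip{v^t-F(y^t)}{y^t-\hat x}\ge0$. Since $\epsilon D/R=\Lambda r^2$, we get
\[
\ip{v^t}{x^t-\hat x}=\ip{v^t}{x^t-y^t}+\ip{v^t}{y^t-\hat x}\ge\Lambda(2d^2-d\bar d+r^2).
\]
If $d\ge r$, the bracket is at least $d^2\ge r\bar d$. If $d<r$, then $2d^2-dr\ge-r^2/8$, so the bracket is at least $\frac78r\bar d$. In both cases $\ip{v^t}{x^t-\hat x}\ge\frac34\Lambda r\bar d>0$, which implies \eqref{eq:deep}.
\end{proof}

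\begin{lemma}[Number of Deep Cuts]\label{lem:count}
No point $\hat x\in\cB(0,2D)$ satisfies \eqref{eq:deep} for all $t\in[N]$.
\end{lemma}
\begin{proof}
Suppose that $\hat x$ does, and put $Q=Q_{N+1}$. Each cut passes through the current centroid, so Lemma~\ref{lem:known}(i) gives $\pi(Q)\le(1-1/e)^N$.

Let $\hat\pi$ be the Gaussian measure with mean $\hat x$ and covariance $\hat s^2I_n$, where $\hat s=r/8$. By \eqref{eq:deep}, $Q$ contains every $x$ with $|\ip{v^t}{x-\hat x}|\le2\hat s\|v^t\|$ for all $t$. Hence Lemma~\ref{lem:known}(ii) gives $\hat\pi(Q)\ge0.95^N$.

Put $\kappa=256K/n$. Then $s^2/\hat s^2=1+\kappa$ and $\|\hat x\|^2/s^2\le n\kappa/(1+\kappa)\le n\log(1+\kappa)$. A Gaussian integral yields
\[
\int\Big(\frac{d\hat\pi}{d\pi}\Big)^2d\pi=\bigg(\frac{s^2}{\hat s\sqrt{2s^2-\hat s^2}}\bigg)^n\exp\bigg(\frac{\|\hat x\|^2}{2s^2-\hat s^2}\bigg)\le\Big(\frac s{\hat s}\Big)^ne^{\|\hat x\|^2/s^2}\le(1+\kappa)^{3n/2}.
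\]
By the Cauchy--Schwarz inequality, $0.95^{2N}\le\hat\pi(Q)^2\le(1-1/e)^N(1+\kappa)^{3n/2}$. Since $\log(0.95^2/(1-1/e))>1/3$, this forces $N<4.5\,n\log(1+\kappa)$, contrary to the choice of $N$.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:cut} makes $2\lceil5n\log(1+256K/n)\rceil$ evaluations of $F$ and outputs $z\in\cC$ with $\cG_R(z)\le E(\lambda)\le\epsilon$.
\end{theorem}
\begin{proof}
Monotonicity gives $\ip{F(x)}{y^t-x}\le\ip{F(y^t)}{y^t-x}$, so $\cG_R(z)\le E(\lambda)$. Suppose that $\min_\lambda E(\lambda)>\epsilon$. By the minimax theorem, some $x\in\cC\cap\cB(0,R)$ satisfies $\ip{F(y^t)}{y^t-x}>\epsilon$ for all $t$. Since $y^t\in\cC$, we also have $\ip{F(y^t)}{y^t-x^*}\ge0$. Therefore
\[
\hat x:=(1-D/R)\,x^*+(D/R)\,x
\]
lies in $\cC\cap\cB(0,2D)$ and satisfies $\ip{F(y^t)}{y^t-\hat x}\ge\epsilon D/R$ for all $t$. Lemmas~\ref{lem:depth} and~\ref{lem:count} now contradict each other.
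\end{proof}

\begin{remark}[Two cases in which $R$ costs nothing]\label{rem:easy}
(i) If $\epsilon\ge2D\omega(R)$, one evaluation suffices. Let $z$ minimize $\ip{F(0)}{\cdot}$ over $\cC\cap\cB(0,D)$. Then for $x\in\cC\cap\cB(0,R)$,
\[
\ip{F(x)}{z-x}\le\ip{F(x)}{z-x^*}\le\ip{F(x)-F(0)}{z-x^*}\le2D\omega(R).
\]
So the range of $\epsilon$ in Theorem~\ref{thm:main} below is the whole nontrivial range, up to a constant factor.

(ii) Suppose that $F$ is $3$-cyclically monotone, as is every gradient of a convex function. Then
\[
\ip{F(x)}{y^t-x}+\ip{F(y^t)}{x^*-y^t}+\ip{F(x^*)}{x-x^*}\le0.
\]
For $x\in\cC$ the last term is nonnegative, so $\cG(z)\le\sum_t\lambda_t\ip{F(y^t)}{y^t-x^*}\le E(\lambda)$. Running Algorithm~\ref{alg:cut} with $R=D$ therefore gives $\cG(z)\le\epsilon$ on every $\cC$, bounded or not.
\end{remark}

\section{Lower Bound for Monotone VIs}\label{sec:lower}

Our hard operator is the sum of a weak rotation, which is known to the method, and a part that conceals one sign $\zeta$. This sign is visible only inside a thin cone, and it determines one coordinate of the solution. The cone has its apex at the origin, so a solution lies nearby. Far out along the cone, the rotation turns an error in that coordinate into a gap proportional to $R$. A method must therefore find the cone before it can make the gap small.

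\paragraph{The hidden cone.}
We use a homogeneous version of the nested cubes of Nemirovski and Yudin \cite{NY83}. Fix $m\ge1$ and signs $\sigma_{j,i}\in\{\pm1\}$, where $j\ge0$ is called the level and $i\in[m]$. Define $c^j\in\R^m$ by $c^0=0$ and $c_i^{j+1}=c_i^j+4^{-j}\sigma_{j,i}$, and let $c^\infty$ be the limit. Then
\begin{equation}\label{eq:centers}
\|c^k\|_\infty\le4/3,\qquad\|c^k-c^{j+1}\|_\infty\le4^{-j}/3\qquad(0\le j<k\le\infty).
\end{equation}
For $q=(y,\tau)\in\R^m\times\R$, write $\tilde\tau=\tau/\sqrt m$. Define the linear forms and their levelwise maxima by
\begin{align*}
l_{j,i}^{\pm}(q)&:=4^{-j}\big(\pm(y_i-c_i^{j+1}\tilde\tau)-4^{-j}\tilde\tau/2\big),\\
\psi_j(q)&:=\max_{i,\pm}l_{j,i}^\pm(q)=4^{-j}\big(\|y-\tilde\tau c^{j+1}\|_\infty-4^{-j}\tilde\tau/2\big).
\end{align*}

The signs will be exposed gradually. To \emph{inspect} a point $q$, take the lowest level $j$ that still has unexposed signs. Among these, expose the sign $\sigma_{j,i}$ for which $|y_i-c_i^j\tilde\tau|$ is largest, breaking ties by index. Call it \emph{blocking} if $\sigma_{j,i}\tilde\tau(y_i-c_i^j\tilde\tau)\le0$. Stop if it is blocking, and repeat otherwise. At least one of the two possible values of each exposed sign is blocking. Once $\sigma_{j,i}$ is exposed, the forms $l^\pm_{j,i}$ are determined, and we call them exposed as well.

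\begin{lemma}[Properties of the Cone]\label{lem:cone}
The following hold.
\begin{enumerate}
\item[(i)] $\sum_{j,i,\pm}l_{j,i}^\pm(q)^2\le7\|q\|^2$. In particular, each $\psi_j$ is $3$-Lipschitz.
\item[(ii)] The vector $u:=(c^\infty,\sqrt m)$ satisfies $\|u\|\le\frac53\sqrt m$ and $\psi_j(u)\le-16^{-j}/6$ for all $j$.
\item[(iii)] Suppose that the inspection of $q$ stops at level $j$. Whatever the unexposed signs are, $\psi_j(q)$ is attained by an exposed form, and $\psi_j(q)\ge\max\{0,\psi_k(q)\}$ for all $k>j$.
\item[(iv)] Let the signs be independent and uniform. Inspect at most $T$ points in turn, each depending only on the signs exposed so far and on independent randomness. Then the expected number of exposed signs is at most $2T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:centers}, $\|y-\tilde\tau c^{j+1}\|\le\|y\|+\frac43|\tau|\le\frac53\|q\|$. Hence the sum is at most
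\[
\sum\nolimits_j2\cdot16^{-j}\Big(\|y-\tilde\tau c^{j+1}\|^2+\frac{\tau^2}4\Big)\le\frac{32}{15}\Big(\frac{25}9+\frac14\Big)\|q\|^2\le7\|q\|^2.
\]

(ii) At $u$ we have $\tilde\tau=1$, and both claims follow from \eqref{eq:centers}.

(iii) Let $\sigma_{j,i_0}$ be the blocking sign. If $\sigma_{j,i}$ is unexposed, then
\[
|y_i-c_i^{j+1}\tilde\tau|\le|y_i-c_i^j\tilde\tau|+4^{-j}|\tilde\tau|\le|y_{i_0}-c_{i_0}^j\tilde\tau|+4^{-j}|\tilde\tau|=|y_{i_0}-c_{i_0}^{j+1}\tilde\tau|.
\]
So $Y:=\|y-\tilde\tau c^{j+1}\|_\infty$ is attained at an exposed index, and $Y\ge4^{-j}|\tilde\tau|$. It follows that $\psi_j(q)\ge4^{-j}Y/2\ge0$. For $k>j$, \eqref{eq:centers} gives $\psi_k(q)\le4^{-k}(Y+Y/3+Y/8)\le4^{-j}Y/2$.

(iv) Given the past, each newly exposed sign is uniform, so it is blocking with probability at least $1/2$. Each inspection thus exposes at most two signs in expectation.
\end{proof}

Part (iv) is the string-guessing argument of \cite{BGP17}.

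\paragraph{The hard operator.}
Let $1\le m\le n-3$, $J\ge1$ and $\zeta\in\{\pm1\}$. Write $x=(q,a,b,x')$ with $q\in\R^{m+1}$ and $a,b\in\R$. The remaining coordinates $x'$ play no role. Let $\mathbf e_a,\mathbf e_b$ be the unit vectors of the coordinates $a,b$, and set
\[
\nu:=\frac{16^{1-J}}{10\sqrt m},\qquad\delta:=\frac\nu4,\qquad h:=\frac{16\epsilon}{\nu R},\qquad\gamma:=\frac{8\epsilon}{DR}.
\]
Let $A$ be a matrix with $4mJ+1$ rows. For each $j<J$ and $i\in[m]$, it has the four rows $x\mapsto l_{j,i}^{+}(q)\pm\delta b$ and $x\mapsto l_{j,i}^{-}(q)\pm\delta b$. These $4mJ$ rows may come in any order. The last row is $x\mapsto\zeta\delta b$. For $\|\xi\|\le\nu D/64$ and $0<\rho\le\nu D/8$, define
\begin{equation}\label{eq:hard}
F:=F_1+F_2,\qquad F_1(x):=\frac{\gamma R}2\,S\Big(\frac{2a}R,\frac{2b}R\Big),\qquad F_2(x):=hA^\top p\Big(\frac{A(x-\xi)}\rho\Big),
\end{equation}
where $F_1$ takes its values in the $(a,b)$-plane.

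\begin{lemma}[Properties of the Hard Operator]\label{lem:hard}
Let $K_0:=4\cdot10^6$. Suppose that $\epsilon\le D\omega(R)/100$ and $K\ge K_0\,m\,256^{J-1}$, and let $\cC\supseteq\cB(0,R)$. Then the operator \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item[(i)] It is continuous and monotone, and it has a zero in $\cB(0,D)$.
\item[(ii)] Every $z\in\R^n$ whose $a$-coordinate satisfies $\zeta z_a\le0$ has $\cG_R(z)\ge2\epsilon$.
\item[(iii)] It has modulus $\omega$ if $\rho=\nu D/8$, and for every admissible $\rho$ if $\omega$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity and monotonicity follow from Lemmas~\ref{lem:soft} and~\ref{lem:rot}. By Lemma~\ref{lem:cone}(i),
\[
\|Ax\|^2\le14\|q\|^2+(4mJ+1)\delta^2b^2\le14\|x\|^2,
\]
so $\|A\|\le4$. By Lemma~\ref{lem:cone}(ii), the unit vector $\bar u=u/\|u\|$ satisfies $\psi_j(\bar u)\le-\nu$ for all $j<J$. Consider the three points
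\[
x^*=\Big(\frac D2\bar u,\frac{\zeta D}2,0,0\Big)\in\cB(0,D),\qquad
x^\pm=\Big(\frac R2\bar u,\frac{\zeta D}2,\pm\frac R2,0\Big)\in\cB(0,R).
\]
The last entry of $Ax^*$ exceeds all the others by at least $\nu D/2$. For $Ax^\pm$, it does so by at least $\nu R/2-\delta R\ge\nu D/4$. The shift by $\xi$ changes these margins by at most $8\|\xi\|\le\nu D/8$, so they remain at least $\rho$. By Lemma~\ref{lem:soft}(i), $p$ puts all its mass on the last row at each of the three points. There we have
\[
F_2=h\delta\zeta\,\mathbf e_b=\gamma\frac{\zeta D}2\mathbf e_b,\qquad F_1=\gamma b\,\mathbf e_a-\gamma\frac{\zeta D}2\mathbf e_b.
\]
Hence $F(x^*)=0$ and $F(x^\pm)=\pm(\gamma R/2)\mathbf e_a$, which proves (i). If $\zeta z_a\le0$, testing at $x^\pm$ gives
\[
\cG_R(z)\ge\frac{\gamma R}2\Big|z_a-\frac{\zeta D}2\Big|\ge\frac{\gamma RD}4=2\epsilon,
\]
which proves (ii).

For (iii), take two points at distance $d>0$. By Lemma~\ref{lem:rot} and \eqref{eq:mod}, their images under $F_1$ differ by at most
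\[
\tfrac92\gamma R\min\{1,d/R\}=\frac{36\epsilon}D\min\{1,d/R\}\le\tfrac12\omega(R)\min\{1,d/R\}\le\tfrac12\omega(d).
\]
By Lemma~\ref{lem:soft}, their images under $F_2$ differ by at most $\min\{6h,32hd/\rho\}$. The assumption on $K$ says that $\vartheta:=r/(\nu D)\le1/200$, and \eqref{eq:K} gives $h=16\vartheta\,\omega(r)$. Thus $6h\le\omega(r)/2$, which suffices if $\omega$ is constant. If $\rho=\nu D/8$, then also $32h/\rho=4096\vartheta^2\omega(r)/r\le\omega(r)/(2r)$. The difference is then at most $\frac12\omega(r)\min\{1,d/r\}\le\frac12\omega(d)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Oracle Complexity]\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that for every $n\ge4$, every modulus $\omega$, all $0<D\le R<\infty$ and all $0<\epsilon\le D\omega(R)/100$,
\[
c_1\,n\log(1+K/n)\ \le\ \cN\ \le\ c_2\,n\log(1+K/n).
\]
If $\omega$ is constant, the same bounds hold for $\cN^{\rm rand}$. The lower bounds hold for any fixed closed convex set $\cC\supseteq\cB(0,R)$ and for operators with a zero in $\cB(0,D)$, even if the output need not be feasible.
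\end{theorem}
\begin{proof}
We have $r\omega(r)\le D^2\omega(R)/R\le D\omega(D)$. So $K\ge1$ and $n\log(1+K/n)\ge\log2$. The upper bound now follows from Theorem~\ref{thm:upper} and $\log(1+256K/n)\le256\log(1+K/n)$.

If $K<K_0$, then $n\log(1+K/n)<K_0$, and the lower bounds are trivial. Otherwise put
\[
m=\min\{n-3,\lfloor K/K_0\rfloor\},\qquad J=1+\big\lfloor\log_{256}\big(K/(K_0m)\big)\big\rfloor,
\]
so that Lemma~\ref{lem:hard} applies. If $m=n-3$, then $n\le4m$ and $n\log(1+K/n)\le4m\log(1+K_0256^J)\le100mJ$. If $m=\lfloor K/K_0\rfloor$, then $n\log(1+K/n)\le K\le2K_0m$. It therefore suffices to show that $\cN>mJ$, and that $\cN^{\rm rand}>mJ/16$ for constant $\omega$.

\medskip\noindent\emph{(a) Deterministic methods.}
Take $\xi=0$ and $\rho=\nu D/8$, and consider a method with $mJ$ queries. We build $A$ while it runs. At each query $x$, inspect its component $q$ and give the newly exposed sign a blocking value. Append the four rows of that sign to $A$. Answer by formula \eqref{eq:hard}, using only the rows present so far. After $mJ$ queries, exactly the levels $j<J$ are exposed, and the method outputs $z$. Choose $\zeta$ with $\zeta z_a\le0$, append the last row, and fix the remaining signs arbitrarily.

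By Lemma~\ref{lem:cone}(iii), at each query some row already present was at least $\delta|b|$ and at least as large as every row added later. By Lemma~\ref{lem:soft}(ii), every answer therefore equals the value of the final operator. This operator satisfies Assumption~\ref{ass:main}, and $\cG_R(z)\ge2\epsilon$, by Lemma~\ref{lem:hard}.

\medskip\noindent\emph{(b) Randomized methods, constant $\omega$.}
Consider a method with $T\le mJ/16$ queries, and fix the order of the rows. Let $\mathcal L$ be the finite set of vectors that occur as a row of $A$ for some choice of the signs. For a given seed, let $X$ be the set of points that the method can query when each answer has the form $F_1(x)+hv$ with $v\in\mathcal L$. This set is finite and does not depend on $\xi$ or $\rho$.

For each seed and almost every $\xi$, the numbers $\ip{v}{x-\xi}$, $v\in\mathcal L$, are pairwise distinct at every $x\in X$. By Fubini's theorem, we can fix $\xi$ with $\|\xi\|\le\nu D/64$ such that this holds for almost every seed. Next fix $\rho\le\nu D/8$ so small that, with probability at least $15/16$, these numbers differ by more than $\rho$ at every $x\in X$. Call such seeds good. For a good seed, Lemma~\ref{lem:soft}(i) shows by induction that every query lies in $X$. Its answer is $F_1(x)+hv$, where $v$ is the unique vector among the rows of $A$ that maximizes $\ip{v}{x-\xi}$.

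Fix a good seed, and draw $\zeta$ and all $\sigma_{j,i}$ independently and uniformly. Simulate the method as follows. At a query $x$, inspect the $q$-component of $x-\xi$, and answer with the maximizing exposed row. Abort if more than $mJ$ signs become exposed. By Lemma~\ref{lem:cone}(iv) and Markov's inequality, this happens with probability at most $2T/(mJ)\le1/8$. Otherwise, Lemma~\ref{lem:cone}(iii) shows that the simulation is the true run, for either value of $\zeta$.

The simulation is independent of $\zeta$, so its output satisfies $\zeta z_a\le0$ with conditional probability at least $1/2$. By Lemma~\ref{lem:hard}, the method fails with probability at least $\frac{15}{16}\cdot\frac78\cdot\frac12>\frac13$. By averaging, it does so for some fixed choice of the signs.
\end{proof}

\begin{remark}[Consequences for CGM]
Take $\omega\equiv L_F$. In sufficiently high dimension, Theorem~\ref{thm:main} shows that no method with $T$ queries guarantees
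\[
\cG_R(z)\le c\,L_F\min\{D,\ R/\sqrt T\},
\]
where $c>0$ is an absolute constant. So the better of the starting point and the guarantee in \cite{ZHM25} is optimal for every $D\le R$. For large $T$, the gap bound in \cite{ZCMY25} is optimal up to a factor of order $\sqrt{D_T}$. Moreover, a dimension-free guarantee $\cG_{R_T}\to0$ is possible only if the ball expands at a rate $R_T=o(\sqrt T)$.
\end{remark}

\section{Monotone VIs over Unbounded Sets}\label{sec:unbounded}

We now turn to the unrestricted gap $\cG$, for the operators considered in \cite[Sec.~5]{ZCMY25}.

\begin{assumption}\label{ass:bdd}
(i) The set $\cC$ is closed and convex. (ii) The operator $F$ is continuous and monotone, with $\|F\|\le L_F$ on $\R^n$. (iii) Problem \eqref{eq:vi} has a solution $x^*$ with $\|x^*\|\le D$.
\end{assumption}

Under this assumption $\ip{F(x)}{z-x}\le\ip{F(x)}{z-x^*}$ for all $x\in\cC$, so $\cG(0)\le L_FD$. In the worst case, no method improves on this by more than a constant factor.

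\begin{theorem}[No Uniform Guarantee]\label{thm:uniform}
Let $n\ge4$, $\cC=\R^n$, $L_F,\ell_F,D>0$ and $T\ge1$. For every deterministic method with $T$ queries, there is an $\ell_F$-Lipschitz operator satisfying Assumption~\ref{ass:bdd} on which $\cG(z)>L_FD/100$. For every randomized method with $T$ queries, there is an operator satisfying Assumption~\ref{ass:bdd} on which this inequality holds with probability greater than $1/3$.
\end{theorem}
\begin{proof}
Put $\epsilon=L_FD/100$. Take $\omega(d)=\min\{L_F,\ell_Fd\}$ in the first case and $\omega\equiv L_F$ in the second. For large $R$ we have $\omega(R)=L_F$, and $K\to\infty$ as $R\to\infty$. Apply Theorem~\ref{thm:main} with $R$ so large that its lower bound exceeds $T$, and use $\cG\ge\cG_R$. The hard operator has a zero, so it is bounded by $L_F$.
\end{proof}

This leaves room for rates whose constants depend on the instance. Such rates exist when the solution set is bounded. The proof adapts the rescaling argument of \cite[Thm.~5.2]{ZCMY25}.

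\begin{theorem}[Bounded Solution Sets]\label{thm:bounded}
Let Assumption~\ref{ass:bdd} hold, and let $\mathcal X^*$ be bounded. For every bounded set $Z$ there is $R_0$ such that $\cG(z)\le[\cG_R(z)]_+$ for all $z\in Z$ and $R\ge R_0$. Consequently, if the constraints are as in \cite[Sec.~5]{ZCMY25}, the output of CGM with the expanding ball satisfies $\cG(\bar x^T)\le\widetilde{\cO}(1/\sqrt T)$ for all sufficiently large $T$.
\end{theorem}
\begin{proof}
If no such $R_0$ exists, there are $z^k\in Z$ and $x^k\in\cC$ with $\|x^k\|\to\infty$ and $\ip{F(x^k)}{z^k-x^k}>0$. Fix $\mu>0$, and put $\theta_k=\mu/\|x^k-x^*\|$ and $y^k=x^*+\theta_k(x^k-x^*)$. For large $k$ we have $\theta_k<1$, so $y^k\in\cC$. For every $x\in\cC$,
\[
\ip{F(x)}{y^k-x}\le\theta_k\ip{F(x)}{x^k-x}\le\theta_k\ip{F(x^k)}{x^k-x}\le\theta_k\ip{F(x^k)}{z^k-x}\to0.
\]
By Minty's lemma, any cluster point of $\{y^k\}$ is a solution at distance $\mu$ from $x^*$. Since $\mu$ is arbitrary, this contradicts the boundedness of $\mathcal X^*$. The second claim follows from the results (a) and (b) quoted in Section~\ref{sec:intro}, because $D_T\to\infty$.
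\end{proof}

Without a bounded solution set, no method has any rate.

\begin{theorem}[Arbitrarily Slow Convergence]\label{thm:slow}
Let $\{\epsilon_t\}$ be a positive sequence tending to zero, and let $\cC=\R^3$. Consider any randomized method that outputs a point $z^t$ after its $t$-th query, for every $t$. Then there is a $C^1$ function $\Phi(a,q)$, convex in $a\in\R$ and concave in $q\in\R^2$, such that $F=(\partial_a\Phi,-\nabla_q\Phi)$ satisfies Assumption~\ref{ass:bdd} with $L_F=4$ and $D=2$, and
\[
\limsup_{t\to\infty}\frac{\cG(z^t)}{\epsilon_t}=\infty\quad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
We construct a random $\Phi$ in which successive digits of the solution are concealed in successively thinner cones. For $k\ge1$, put $\Delta_k=1/(2\cdot k!)$. Choose increasing integers $t_k$ with $k\epsilon_{t_k}\le2^{-k-1}\Delta_k^2$, and set $J_k=kt_k$.

\medskip\noindent\emph{Step 1: the cones.}
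Use the functions $\psi_j$ of Section~\ref{sec:lower} with $m=1$ and independent uniform signs. Put $\eta_j=16^{-j}/12$ and $f_J=\max_{0\le j\le J}(\psi_j+\eta_j)$. Let $\tilde f_J$ be the convolution of $f_J$ with a fixed smooth probability density supported in $\cB(0,\eta_J/8)$. Then $\tilde f_J$ is smooth, convex and $3$-Lipschitz, and $|\tilde f_J-f_J|\le3\eta_J/8$. By Lemma~\ref{lem:cone}(ii), $f_J(\mu u)\le-\mu\eta_J$ for $\mu\ge1$. Hence, with $W_k:=-\tilde f_{J_k}$ and $w_k:=\eta_{J_k}/2$,
\begin{equation}\label{eq:ray}
W_k(\mu u)\ge\mu w_k,\quad\forall\mu\ge1.
\end{equation}
We claim that if the inspection of $q$ stops at level $j$, then
\begin{equation}\label{eq:local}
\text{all }W_k(q)\text{ and }\nabla W_k(q)\text{ are determined by the exposed signs, and }W_k(q)<0\text{ if }J_k\ge j.
\end{equation}
For $J\le j$, the function $f_J$ involves only exposed signs. For $J>j$ and $j<i\le J$, Lemma~\ref{lem:cone}(iii) shows that $\psi_j+\eta_j-\psi_i-\eta_i\ge\frac{15}{16}\eta_j-\frac68\eta_j>0$ within distance $\eta_j/8$ of $q$. So $f_J=f_j$ there, which proves the first part. For $J\ge j$ we have $\tilde f_J(q)\ge\eta_j-3\eta_J/8>0$, which proves the second.

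\medskip\noindent\emph{Step 2: the saddle function.}
Let $I_0=[0,1/2]$. For $k\ge1$, split $I_{k-1}$ into $k$ equal closed intervals and let $I_k$ be one of them, chosen uniformly and independently of everything else. Then $I_k$ has length $\Delta_k$, and the intervals have one common point $a^*$. Put
\[
s_k(a):=\tfrac14\dist(\varphi(a),I_k)^2.
\]
The distance here is at most $2$. Hence $0\le s_k\le1$, $|s_k'|\le1$, and $s_k''\ge-|\varphi''|$ almost everywhere. In particular, $s_k+U$ is convex.

Let $\chi_k$ vanish on $(-\infty,0]$ and have as its derivative the tent function with base $[0,2]$ and peak value $1$ at $w_k$. Then $0\le\chi_k\le1$, and $\chi_k=1$ on $[2,\infty)$. Let $\Gamma_k$ vanish on $[w_k,\infty)$ and satisfy $\Gamma_k'=1-\chi_k'$ on $(-\infty,w_k]$. For $s\in[0,1]$, the derivative of $s\chi_k+\Gamma_k$ equals $1-(1-s)\chi_k'$ to the left of $w_k$ and $s\chi_k'$ to the right. It is therefore nonincreasing, with values in $[0,1]$. Define
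\[
\Phi(a,q):=U(a)+\sum_{k\ge1}2^{-k}\Big(s_k(a)\chi_k(W_k(q))+\Gamma_k(W_k(q))\Big).
\]
The series and its gradient converge locally uniformly, so $\Phi$ is $C^1$. Each summand is a concave nondecreasing function of the concave function $W_k$, so $\Phi$ is concave in $q$. For fixed $q$, it is a constant plus a convex combination of $U$ and the functions $s_k+U$, so it is convex in $a$. Thus $F$ is monotone. Since $|\partial_a\Phi|\le5/2$ and $\|\nabla_q\Phi\|\le3$, we have $\|F\|\le4$. Finally, \eqref{eq:ray} and $s_k(a^*)=s_k'(a^*)=0$ show that $(a^*,u)\in\cB(0,2)$ is a zero of $F$.

\medskip\noindent\emph{Step 3: the gap.}
We show that for $z=(z_a,z_q)$,
\begin{equation}\label{eq:slowgap}
\dist(z_a,I_k)\ge2\Delta_k\quad\Longrightarrow\quad\cG(z)\ge2^{-k-1}\Delta_k^2.
\end{equation}
Let $a$ be the point between $I_k$ and $z_a$ at distance $\Delta_k$ from $I_k$, so that $a\in[-1,1]$. We test the gap at $(a,\mu u)$ and let $\mu\to\infty$. Every $I_i$ contains $a^*$, so $s_i'(a)(z_a-a)\ge0$ for all $i$. For large $\mu$ we have $\chi_k(W_k(\mu u))=1$, and therefore
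\[
\partial_a\Phi(a,\mu u)(z_a-a)\ge2^{-k}s_k'(a)(z_a-a)\ge2^{-k-1}\Delta_k^2.
\]
Each function $\mu\mapsto W_i(\mu u)$ is concave and tends to $+\infty$, so $\ip{\nabla W_i(\mu u)}{u}\ge0$. Also $\Gamma_i'(W_i(\mu u))=0$ by \eqref{eq:ray}. Hence
\[
\ip{-\nabla_q\Phi(a,\mu u)}{z_q-\mu u}\ge-3\|z_q\|\sum\nolimits_i2^{-i}\chi_i'(W_i(\mu u)).
\]
The right-hand side tends to zero by dominated convergence. Adding the two estimates proves \eqref{eq:slowgap}.

\medskip\noindent\emph{Step 4: the method.}
Fix $k$, and let $F^{(k)}$ be the operator obtained by deleting from $\Phi$ the terms $s_i\chi_i$ with $i\ge k$. Run the method on $F^{(k)}$ for $t_k$ steps, and inspect the $q$-component of each query. By \eqref{eq:local}, the answers depend only on the exposed signs and on $I_1,\dots,I_{k-1}$. By Lemma~\ref{lem:cone}(iv), with probability at least $1-2t_k/J_k=1-2/k$, at most $J_k$ signs are exposed. In that case $W_i<0$ at all these queries for all $i\ge k$, so the run coincides with the run on $F$.

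The output of the run on $F^{(k)}$ is independent of the choice of $I_k$ within $I_{k-1}$. At most five of the $k$ candidates for $I_k$ are at distance less than $2\Delta_k$ from its $a$-coordinate. By \eqref{eq:slowgap} and the choice of $t_k$,
\[
\mathbb P\big(\cG(z^{t_k})\ge k\epsilon_{t_k}\big)\ge1-7/k.
\]
These probabilities tend to one, so almost surely infinitely many of the events occur. By Fubini's theorem, there is a fixed realization of $\Phi$ for which this holds for almost every seed.
\end{proof}

\begin{remark}[The duality gap]
Convexity and concavity give $\cG(z)\le\sup_q\Phi(z_a,q)-\inf_a\Phi(a,z_q)$. Theorem~\ref{thm:slow} therefore holds for the duality gap as well.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For $n\ge4$ and $\epsilon\le D\omega(R)/100$, we determined the deterministic oracle complexity of monotone VIs up to absolute constants, jointly in the dimension, the modulus, the accuracy, the distance to a solution and the radius of the gap. For bounded operators the distance to a solution drops out, even for randomized methods. This separates VIs from convex minimization, and shows that the restricted gap in the analysis of CGM is forced by the problem class.

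Three questions remain open. The matching lower bound does not cover $n\le3$. For nonconstant moduli it is proved only for deterministic methods. Finally, we do not know whether the upper bound can be attained in all regimes with iterations as cheap as those of CGM.

\appendix
\section{Earlier complexity results for monotone VIs}\label{app:related}

For a feasible set of radius $R$, the dimension-free upper bounds $\cO((L_FR/\epsilon)^2)$ and $\cO(\ell_FR^2/\epsilon)$ are classical \cite{NY83,N04}, and their H\"older counterparts are also known \cite{SGDTA22}. The estimates of Monteiro and Svaiter \cite{MS10}, which are stated in terms of the distance to a solution, imply the bound $\cO(\ell_FDR/\epsilon)$. In fixed dimension, cutting-plane methods with certificates \cite{NOR10} have complexity logarithmic in $L_FR/\epsilon$. Theorem~\ref{thm:upper} combines these regimes, with $K/n$ inside the logarithm. For convex minimization, matching bounds of the same shape were recently given by Obozov and Gasnikov \cite{OG26}.

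For Lipschitz operators in high dimension, lower bounds follow from affine instances \cite{N92,OX21}. See \cite{LGD+26} for a recent treatment of the Minty gap, and \cite{YJSY26} for bounds stated for CGM-type methods. Nonconstant affine operators are unbounded on $\R^n$, and they are identified by $n+1$ queries. They therefore cover neither bounded operators nor budgets well above $n$. The usual lower bound for bounded operators is borrowed from convex minimization, as in \cite{ZHM25}. By Remark~\ref{rem:easy}(ii), it cannot produce a dependence on $R$ when $D\ll R$. The three-point inequality used in that remark is familiar from the work of Br\'ezis and Haraux \cite{BH76}.

\end{document}
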